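# A Sharp Trade-Off between Computation and Power for Resampling Specification Tests in Moment Inequality Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Specification tests for moment inequality models are commonly calibrated by solving a MinMax problem on reweighted versions of the sample. We study all tests that see the model only through $B$ such solves, chosen adaptively, and that control size without a polynomial minorant or a similar identification condition. Under envelope and entropy conditions with unknown constants, such tests can have root-$n$ power in every model if and only if $B\to\infty$. When a least favorable distribution is known, $B$ solves cannot lower the detection threshold much below its $1/B$ quantile, and we construct a test that nearly attains our bound. With $K$ inequalities of variance at most one and $\min\{n,\log(eB)\}=K^{\beta+o(1)}$, $\beta<1$, the smallest violation detectable in all low-noise models is $(1+o(1))\sqrt{2(1-\beta)\log K/n}$. These matching bounds restrict how the noise varies with the parameter. They hold for Gaussian moments, and for general moments when $n\to\infty$ first. We also show that the size of subsampling can approach one in a linear model. Finally, given a variance bound, one solve of a modified MinMax problem avoids the trade-off.

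*Keywords:* Moment Inequality, Oracle Complexity, Partial Identification, Specification Testing, Subsampling

## 1 Introduction

A moment inequality model is refuted when every parameter value violates some inequality. The natural statistic is therefore the largest sample violation, minimized over the parameter space. Critical values are usually found by repeating this MinMax problem on resampled data. Each repetition is a global optimization, and the available proofs of uniform validity use an identification condition, typically a polynomial minorant.

Marcoux, Russell, and Wan (2023), henceforth MRW, give a test that needs one optimization and no minorant. It has only trivial power against violations of order $n^{-1/2}$, which they describe as the cost of combining simple computation with weak assumptions. Their analysis does not say whether a better use of the minimizer, or a few hundred more optimizations, would remove this cost. They also leave open whether subsampling needs a minorant.

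We study the class of *$B$-solve tests*. Such a test may solve the MinMax problem $B$ times, with any real weights on the observations and over any subsets of the parameter space, all chosen adaptively. It sees every moment of every observation at each minimizer, and all other computation is free. We make three contributions.

First, we show that the loss found by MRW cannot be avoided in this class with a bounded budget. Suppose a test is valid for every model that satisfies envelope and entropy conditions. If $B$ is bounded, and the test is unaffected by redundant parameters and duplicated inequalities, its power is at most its level against every $n^{-1/2}$-local alternative. If $B\to\infty$, however slowly, a valid test with root-$n$ power exists.

Second, and this is the main result, we determine how much each budget buys. Suppose the largest sampling error at each parameter value is dominated by a known least favorable law. One solve and the $1-\alpha$ quantile of that law give a valid test. Resampling is meant to do better when the model at hand is much less noisy than the worst case. We show that $B$ solves can move the detection threshold down to roughly the $\max\{1/B,e^{-n}\}$ quantile of the least favorable law, and no further. For $K$ inequalities with variances at most one, the threshold in units of $n^{-1/2}$ is

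$$
(1+o(1))\sqrt{2\log\frac{K}{\min\{n,\log(eB)\}}},
$$

provided the ratio inside the logarithm grows like a power of $K$. Polynomially many solves therefore give no first-order improvement on the Bonferroni critical value. The result assumes a bound on how the noise varies with the parameter. It is proved for Gaussian moments in finite samples, and for general moments when $n\to\infty$ before $K$ and $B$.

Third, we draw two practical consequences. Without a minorant, the asymptotic size of subsampling can be arbitrarily close to one, even with linear moments and a scalar parameter. On the other hand, placing one resampled process *inside* the MinMax problem gives a valid test with a normal critical value, provided variances are at most one. This test needs a single solve, and its threshold depends only on the noise of the model at hand.

The lower bounds count calls to a solver. They do not bound the running time of algorithms that exploit the functional form of the moments.

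### 1.1 Previous Literature

Reoptimization on resampled data underlies Romano and Shaikh (2008), Bugni, Canay, and Shi (2015, 2017), Hong and Li (2018) and Loh (2026). Kaido, Molinari, and Stoye (2022) relate the identification conditions in this literature to constraint qualifications. By-product tests, such as the one obtained from Andrews and Shi (2017), need no such condition, but require a critical value at every parameter value. They are not $B$-solve tests. Neither are methods built on linear structure, such as Cox, Shi, and Shimizu (2025) and Bai et al. (2026).

The closest negative results are Theorem 3.3 of MRW, which concerns their own procedure, and Appendix F of Loh (2026). Loh uses a model linear in a scalar parameter to show that pointwise exactness and uniform validity can conflict without uniform identification. Our subsampling example has a similar form. Our main lower bound covers arbitrary decision rules, including conservative ones, and is quantitative in the number of solves. We know of no earlier result of this kind. For pure minimization problems a few solves do give valid lower confidence bounds, because the sample optimum is biased in a known direction (Mak, Morton, and Wood, 1999).

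Several ideas come from elsewhere. Counting oracle calls, and hiding a bump from the oracle, follow Nemirovski and Yudin (1983). The idea that one of many artificial perturbations nearly cancels the sampling error appears in Xie and Wang (2022) and Guo (2023). Its link with small-ball probabilities is known from quantization (Dereich, Fehringer, Matoussi, and Scheutzow, 2003) and from the study of random sections of convex bodies (Gordon, 1988; Klartag and Vershynin, 2007). The test in Section 3.6 combines resampling with concentration, as in Arlot, Blanchard, and Roquain (2010).

### 1.2 Roadmap

Section 2 defines $B$-solve tests and explains the argument. Section 3 gives the assumptions, procedures and results, and Section 4 concludes. Appendix A contains the main proofs and Appendix B the supporting lemmas.

## 2 Overview and Examples

A *problem* is a pair $(m,P)$. The observations $W_1,\dots,W_n$ are i.i.d. from $P$, and $m(W,\theta,\tau)$ is a moment function with parameter $\theta\in\Theta$ and index $\tau\in\mathcal T$. Instrument functions for conditional moments are absorbed into $\tau$. Define

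$$
\mu(\theta,\tau):=E_P[m(W,\theta,\tau)],\qquad \Delta:=\inf_{\theta}\sup_{\tau}\mu(\theta,\tau).
$$

The null hypothesis is that some $\theta_0$ satisfies $\sup_\tau\mu(\theta_0,\tau)\le0$. For weights $w\in\mathbb R^n$ let

$$
F_w(\theta):=\sup_{\tau}\sum_{i=1}^n w_i\,m(W_i,\theta,\tau).
$$

The weights $w_i=n^{-1/2}$ give the usual criterion, denoted $T_n(\theta)$. Fix tolerances $\epsilon_n\in(0,1]$ with $\epsilon_n\to0$.

**Definition 2.1.** A *query* is a pair $(w,S)$ with $w\in\mathbb R^n$ and $\varnothing\ne S\subset\Theta$. A *solver* answers it with a point $\hat\theta\in S$ such that $F_w(\hat\theta)\le\inf_SF_w+\epsilon_n$, chosen without using the observations of weight zero. It also reports the array $\{m(W_i,\hat\theta,\tau):i\le n,\ \tau\in\mathcal T\}$. A *$B$-solve test* is a possibly randomized rule that knows $(n,\Theta,\mathcal T)$, makes at most $B$ queries, each of which may depend on earlier answers, and then accepts or rejects.

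Size and power guarantees are required to hold for every solver. The following procedures are $B$-solve tests when used with the criterion $T_n$.

**Example 1.** The procedure of MRW is a 1-solve test, because its subsample statistics and bootstrap draws use only the array at the minimizer. The same holds for the RS and RC tests of Bugni, Canay, and Shi (2015) when they are evaluated at a single minimizer.

**Example 2.** Subsampling with $B-1$ subsamples of size $q$ puts weight $q^{-1/2}$ on each subsample in turn. Changing $q$ across draws, selecting it from the data, or extrapolating across subsample sizes stays within the class.

**Example 3.** Let $\xi_i$ be multipliers. The weights $w_i=n^{-1/2}(s_n+\xi_i-\bar\xi)$, with a tuning constant $s_n$, give the penalized resampling statistic of Bugni, Canay, and Shi (2017). They also give the numerical delta method of Hong and Li (2018) and the reoptimization bootstrap of Loh (2026).

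To see the difficulty, compare two parameter values. The first violates one inequality by $c/\sqrt n$. The second satisfies $K$ noisy inequalities with equality. The criterion at the second value is a maximum of $K$ errors, so it is about $\sqrt{2\log K}$. If this exceeds $c$, the solver prefers the false value. Reweighting changes the errors but rarely makes all of them small. The true value appears only when their maximum falls below $c$, which happens with probability about $\Phi(c)^K$ per solve. Until then the test cannot tell whether a true value exists.

The upper bound reverses this argument. A sufficiently rich family of weights contains one that cancels much of the error at $\theta_0$. The minimizer for that weight nearly satisfies the population inequalities. We do not know which weight it is, so we reject only if every returned minimizer is refuted.

## 3 Methodology

### 3.1 Main Assumptions

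For $x\in\ell^\infty(\Theta\times\mathcal T)$ write $\|x(\theta)\|:=\sup_\tau|x(\theta,\tau)|$ and $\|x\|:=\sup_\theta\|x(\theta)\|$. Euclidean norms are written $|\cdot|$. The level $\alpha\in(0,1/4]$ is fixed.

**Assumption 3.1.** One of the following holds.

(a) *Gaussian problem.* The function $\mu$ is bounded, and $G:=m(W,\cdot,\cdot)-\mu$ is a tight Gaussian element of $\ell^\infty(\Theta\times\mathcal T)$.

(b) *Regular sequence.* The problems are $(m,P_n)$ with $m$ fixed. The functions $m(\cdot,\theta,\tau)$ form a pointwise measurable class with a finite uniform entropy integral. Its envelope $M$ satisfies $\sup_nE_{P_n}[M^{2+\delta}]<\infty$ for some $\delta>0$. The covariance kernels converge uniformly, and $G$ denotes the tight centered Gaussian process with the limiting kernel.

Part (b) is the sequential form of the conditions in Theorem 3.1 of MRW, with their weight function set to one. We call a sequence of tests *universally valid* if its limiting rejection probability is at most $\alpha$ along every regular null sequence.

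The quantitative results use a known least favorable law. Let $\mathcal U\ne\{0\}$ be a nonempty symmetric subset of the unit ball of $\mathbb R^D$, and let $Z\sim N(0,I_D)$. Define

$$
\|Z\|_{\mathcal U}:=\sup_{u\in\mathcal U}u^\top Z,\qquad Q(x):=\inf\{t:\Pr(\|Z\|_{\mathcal U}\le t)\ge e^{-x}\}.
$$

Thus $Q(\log B)$ is the $1/B$ quantile of $\|Z\|_{\mathcal U}$. Let $\omega(\theta):=E\|G(\theta)\|$.

**Assumption 3.2.** For a known set $\mathcal U$ and a known constant $\Lambda\ge1$:

(i) $\Pr(\|G(\theta)\|\le t)\ge\Pr(\|Z\|_{\mathcal U}\le t)$ for all $\theta$ and $t$;

(ii) $E\sup_\theta\big|\,\|G(\theta)\|-\omega(\theta)\big|\le\Lambda$.

With $K$ inequalities of variance at most one, Šidák's (1967) inequality gives (i) for the set $\mathcal U_K$ of signed coordinate vectors in $\mathbb R^K$. Part (ii) limits the variation of the noise across parameter values. For example, if variances are at most one and there are $N$ distinct processes $G(\theta,\cdot)$, Gaussian concentration gives (ii) with $\Lambda=\sqrt{2\log(2N)}$. Neither assumption restricts the shape of $\mu$.

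Put $H:=E\|Z\|_{\mathcal U}+\Lambda$. Assumption 3.2 implies $E\|G\|\le H$.

### 3.2 The Testing Procedures and Size Control

Let $e_0,\dots,e_{n-1}$ be the orthonormal cosine basis of $\mathbb R^n$. That is, $e_{0i}=n^{-1/2}$ and $e_{li}=\sqrt{2/n}\cos(\pi l(i-1/2)/n)$ for $l\ge1$. Define

$$
Y_l(\theta,\tau):=\sum_{i=1}^ne_{li}\,m(W_i,\theta,\tau).
$$

Then $Y_0$ is the scaled sample mean. The processes $Y_1,Y_2,\dots$ have mean zero and play the role of bootstrap draws.

The *list test* uses no knowledge of $\mathcal U$ or $\Lambda$. Fix $\gamma\in(0,1)$, $\eta>0$ and an integer $J$ with $k:=\lfloor\alpha(J+1)\rfloor\ge1$.

**Step 1:** Split the sample into parts of sizes $n_1=\lfloor\gamma n\rfloor$ and $n_2=n-n_1$, each with its own cosine basis.

**Step 2:** For $b=1,\dots,\min\{B,n_1-1\}$, solve over $\Theta$ with weights $e_0+e_b$ on the first part and zero on the second. Call the answers $\hat\theta_b$.

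**Step 3:** On the second part, let $\hat c(\theta)$ be the $k$th largest of $\sup_\tau Y_j(\theta,\tau)$, $j=1,\dots,J$. Reject if $T_{n_2}(\hat\theta_b)>\hat c(\hat\theta_b)+\eta$ for every $b$.

The *net test* uses Assumption 3.2. It serves to show that the lower bound is attained, and is not intended for applications. Fix $x\ge x_\alpha:=\log(20/\alpha)$ and $r\in(0,1]$. Set

$$
p:=\lceil256x/r^2\rceil,\qquad L:=4pH/\alpha,\qquad\Lambda':=4\Lambda/\alpha,
$$

and suppose $n\ge p+2$.

**Step 1:** Choose a $1/L$-net $\mathcal A$ in the unit ball of $\mathbb R^p$ with at most $(3L)^p$ points.

**Step 2:** For each $a\in\mathcal A$, solve over $\Theta$ with weights $e_0+\sum_{l=1}^pa_le_l$. Call the answers $\hat\theta_a$.

**Step 3:** Reject if, for every $a\in\mathcal A$,

$$
T_n(\hat\theta_a)>(1+r)Q(x)+3\|Y_{p+1}(\hat\theta_a)\|+6\Lambda'+4.\tag{3.1}
$$

**Theorem 3.1.** *(i) If $B_n\to\infty$, the list test is universally valid. (ii) Under Assumption 3.2, the net test has level $\alpha$ for Gaussian problems and asymptotic level $\alpha$ along regular sequences.*

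### 3.3 Power Results

The *padding* of $(m,P)$ by a set $\mathcal V$ has parameter $(\theta,\lambda)\in\Theta\times[0,1]$, index $(\tau,v)\in\mathcal T\times\mathcal V$, and the same moment function $m(W,\theta,\tau)$. Padding adds a redundant parameter and duplicates the inequalities. It changes neither $\Delta$ nor $\|G\|$, and it has no effect on the procedures in Examples 1–3.

Fix $c>0$ and a map $v\mapsto u_v$ from $\mathcal V$ onto $\mathcal U$. Let $\chi_1,\dots,\chi_N:[0,1]\to[0,1]$ be smooth functions with disjoint supports, each attaining the value one. Add independent copies $Z_i$ of $Z$ to the observations. The $j$th *masked problem* has moment function

$$
m(W,\theta,\tau)+\chi_j(\lambda)\big(u_v^\top Z-c/\sqrt n\big).\tag{3.2}
$$

**Theorem 3.2.** *Suppose some $\theta$ satisfies $\sup_\tau\mu(\theta,\tau)\le c/\sqrt n$. Then every masked problem satisfies the null hypothesis. Take any $B$-solve test and any solver for the padded problem, and let $R$ be the rejection probability. There are solvers for the masked problems whose rejection probabilities $R_1,\dots,R_N$ satisfy*

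$$
R\le\frac1N\sum_{j=1}^NR_j+\frac BN+\varrho,
$$

*where*

$$
\varrho:=\min\Big\{B\Pr(\|Z\|_{\mathcal U}<c),\ \inf_{s\ge1}\Big[(3s)^n\Pr(\|Z\|_{\mathcal U}<c+1)+\frac{nE\|Z\|_{\mathcal U}}s\Big]\Big\}.
$$

This bound holds in finite samples and does not require $m$ to be Gaussian. Its first consequence identifies the budgets that permit root-$n$ power.

**Theorem 3.3.** *(i) Consider universally valid $B_n$-solve tests, and any regular sequence with $\limsup_n\sqrt n\Delta<\infty$, padded by $\mathbb N$. Along any subsequence on which $B_n$ is bounded, the limit superior of the rejection probability is at most $\alpha$.*

*(ii) If $B_n\to\infty$, the list test is universally valid and has root-$n$ power. That is, for each limit process $G$ and each $\varepsilon>0$ there is a $c<\infty$ such that its limiting power is at least $1-\varepsilon$ along regular sequences with limit $G$ and $\sqrt n\Delta\ge c$.*

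By Theorem 3.2 of MRW, a suitable subsample size lets their test detect violations that vanish at any prescribed rate slower than $n^{-1/2}$. Part (i) shows that no universally valid test with a bounded budget can also reach the rate $n^{-1/2}$ in every model.

Part (ii) does not say how large $B$ must be. To measure this, call a problem *low-noise* if $E\|G\|\le1$. Let $c^*(n,B)$ be the infimum of all $c>0$ for which some $B$-solve test has both of the following properties on the Gaussian problems satisfying Assumption 3.2:

- its rejection probability is at most $\alpha$ under the null;
- its power is at least $1-\alpha$ on every low-noise problem with $\sqrt n\Delta\ge c$.

Define $c^*(\infty,B)$ in the same way, using regular sequences and limiting rejection probabilities.

**Theorem 3.4.** *Let $n\in\mathbb N\cup\{\infty\}$ and $B\in\mathbb N$. Put $\ell:=\min\{n,\log(eB)\}$ and $\kappa:=\log(e\ell H)$. There is a constant $C$, depending only on $\alpha$, such that for every $\mathcal U$, every $\Lambda\ge1$ and every $r\in(0,1]$,*

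$$
Q(C\kappa\ell)-1\ \le\ c^*(n,B)\ \le\ (1+r)\,Q\Big(\frac{r^2\ell}{C\kappa}\Big)+C\Lambda.
$$

The logarithmic factor $\kappa$ has no first-order effect in two leading cases.

**Corollary 3.1.** *(i) Replace Assumption 3.2(i) by the requirement that there are at most $K$ inequalities, each with variance at most one. If $K\to\infty$, $\Lambda=o(\sqrt{\log K})$ and $\ell=K^{\beta+o(1)}$ with $\beta\in[0,1)$, then*

$$
c^*(n,B)=(1+o(1))\sqrt{2(1-\beta)\log K}.
$$

*(ii) Let $\mathcal U$ be the unit ball of $\mathbb R^D$, with $D\to\infty$ and $\Lambda=o(\sqrt D)$. If $\ell=o(D/\log D)$, then $c^*(n,B)=(1+o(1))\sqrt D$. If $\ell/(D\log D)\to\infty$, then $c^*(n,B)=o(\sqrt D)$.*

In part (i), any budget polynomial in $K$ has $\beta=0$, and the threshold is that of the Bonferroni test. Halving it takes $\exp(K^{3/4+o(1)})$ solves. When $K=n^a$ with $a>1$, no budget reduces it by more than the factor $\sqrt{1-1/a}$, to first order. Part (ii) is the geometry of support-function inequalities whose sampling error is linear in a $D$-dimensional direction.

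### 3.4 Discussion of the Assumptions

**Smoothness does not help.** The masked problems are as smooth as the original one. What fails is identification: their population moments depend on $\lambda$ only at order $n^{-1/2}$. Under the minorant and smoothness conditions of Bugni, Canay, and Shi (2015), one solve already gives root-$n$ power (MRW, Section 3.5.2). Theorem 3.2 is unchanged if the solver also reports derivatives in the parameter, since $\chi_j$ vanishes near every point outside its support.

**The role of the bumps.** Their only purpose is to defeat queries with $S\neq\Theta$, such as evaluation on a grid. If all queries use the full parameter space, take $\chi(\lambda)=\lambda$ and a solver for the padded problem that returns $\lambda=0$. The same proof then gives the bound without the term $B/N$. Alternatively, with $\lambda\in[0,1]^d$ one can place $N=2^d$ bumps at the corners, with a Lipschitz constant that does not depend on $d$.

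**Equal variances do not help full-space queries.** The lower bound in Theorem 3.4 is proved at a noiseless alternative, but the same mechanism works when every variance is one. Let $\Theta=\{-1,0,1\}$ and $X\sim N(0,1)$. At $\theta=\pm1$, let all $K$ moments equal $c/\sqrt n+\theta X$. Under the alternative, $\theta=0$ duplicates $\theta=1$. Under the null, its moments are independent standard normals.

Let the solver prefer $\pm1$ in ties. Since $\min\{F_w(-1),F_w(1)\}\le c|w|$, the argument for Theorem 3.2 bounds the power of a valid test with $B$ full-space queries by $\alpha+B\Phi(c)^K$. For $\alpha=0.05$, $K=10^4$, $B=10^3$ and $c=3$, this is below $0.052$. The by-product test has power $\Pr(3-|X|>1.645)\approx0.82$.

### 3.5 Comparison with Subsampling

Bugni, Canay, and Shi (2017) conjectured that the subsampling condition of Romano and Shaikh (2008) may require a minorant; see Remark 3.3 of MRW. The next result shows that the minorant cannot simply be dropped, even when all subsamples are used.

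**Proposition 3.1.** *Let $m(W,\theta,k)=X+\theta Z_k$, with $\theta\in[0,1]$ and $k\le K$. Let $X\sim N(c/\sqrt n,1)$ and $Z_k\sim N(-c/\sqrt n,1)$ be independent, so that the null holds at $\theta=1$. Consider the test that compares $\inf_\theta T_n(\theta)$ with the $1-\alpha$ quantile of the same statistic over all subsamples of size $q_n=o(n)$. Its limiting rejection probability is at least*

$$
\Phi(c-z_{1-\alpha})\,\big(1-\Phi(c)^K\big).
$$

*For studentized moments the same holds with $\sqrt2z_{1-\alpha}$ in place of $z_{1-\alpha}$. Both bounds have supremum one over $(c,K)$.*

### 3.6 A Modified MinMax Problem

The solver misses the true parameter value because the criterion there is inflated by noise. This suggests correcting for the noise before minimizing. Define

$$
A_n:=\inf_{(\theta,\tau')\in\Theta\times\mathcal T}\ \sup_{\tau\in\mathcal T}\big\{Y_0(\theta,\tau)-Y_1(\theta,\tau')\big\},
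$$

and let $\hat A_n\in[A_n,A_n+\epsilon_n]$ be the computed value.

**Proposition 3.2.** *Suppose Assumption 3.1 holds and all moments have variance at most one. The test that rejects when $\hat A_n>\sqrt2z_{1-\alpha}+\epsilon_n$ has level $\alpha$. For $s>0$, its power is at least $1-e^{-s^2/4}$ whenever*

$$
\sqrt n\Delta\ge\sqrt2z_{1-\alpha}+2E\|G\|+s+1.
$$

*These statements hold in finite samples for Gaussian problems and in the limit along regular sequences.*

For low-noise problems this threshold is a constant, whatever $K$ or $D$ may be. The inner maximization is the same as in $T_n(\theta)$, so concavity in $\tau$ can still be exploited. The price is the extra variable $\tau'$ in the outer search, which need not be convex even when the original outer problem is.

## 4 Conclusion

Without an identification condition, resampling the MinMax problem is an inefficient way to calibrate it. A bounded number of solves cannot combine universal validity with root-$n$ power. In the setting of Corollary 3.1(i), improving on Bonferroni by a fixed factor takes a number of solves exponential in a power of $K$. A researcher who wants root-$n$ power at a moderate cost can assume identification, accept a worst-case critical value, or change what is optimized. The numerical performance of the last option remains to be studied.

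## A Proofs of the Main Results

### A.1 Preliminaries

Solvers are taken to be measurable, and outer probabilities are understood where needed. Let $G_0,G_1,\dots$ be independent copies of $G$. Put $X_0:=Y_0-\sqrt n\mu$ and $X_l:=Y_l$ for $l\ge1$.

In a Gaussian problem, orthonormality implies that $(X_0,\dots,X_{n-1})$ has the law of $(G_0,\dots,G_{n-1})$. Along a regular sequence, Lemma B.1 gives joint weak convergence of any fixed number of these processes. Convergence in the bounded Lipschitz metric then gives, for fixed $J$ and $\delta>0$,

$$
\Pr\big(\Psi(X_0,\dots,X_J)>\delta\big)\le\Pr\big(\Psi(G_0,\dots,G_J)>0\big)+o(1),\tag{A.1}
$$

uniformly over functionals $\Psi$ with a common Lipschitz constant.

We use three published facts about a standard normal vector $g\in\mathbb R^d$. The first two extend to the suprema of tight Gaussian processes used below by finite-dimensional approximation.

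**(F1) Isoperimetry and concentration** (Ledoux, 2001). For a closed set $A$ and $s>0$,

$$
\Pr(\operatorname{dist}(g,A)>s)\le1-\Phi\big(\Phi^{-1}(\Pr(g\in A))+s\big).
$$

If $f$ is 1-Lipschitz, then $f(g)$ exceeds a median by more than $s$ with probability at most $1-\Phi(s)$. It exceeds its mean by at least $s$ with probability at most $e^{-s^2/2}$, and its variance is at most one.

**(F2) Correlation inequality** (Royen, 2014). For closed, convex, symmetric sets $A$ and $A'$, $\Pr(g\in A\cap A')\ge\Pr(g\in A)\Pr(g\in A')$.

**(F3) Min-max comparison** (Gordon, 1988, in the form given by Thrampoulidis, Oymak, and Hassibi, 2015). Let $\Gamma$ be a $d\times p$ matrix of independent standard normals, and let $g'\sim N(0,I_p)$ be independent of $g$. For continuous $\psi$ and real $t$,

$$
\Pr\Big(\min_{|v|=1}\{|\Gamma^\top v|+\psi(v)\}<t\Big)\le2\Pr\Big(|g'|+\min_{|v|=1}\{g^\top v+\psi(v)\}\le t\Big).
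$$

We also use one deterministic inequality. Suppose the null holds at $\theta_0$. If $\hat\theta$ is an $\epsilon_n$-minimizer of $\sup_\tau(\sqrt n\mu+V)(\theta,\tau)$ over $\Theta$, for some bounded function $V$, then comparing with $\theta_0$ gives

$$
\sqrt n\sup_\tau\mu(\hat\theta,\tau)\le\|V(\theta_0)\|+\|V(\hat\theta)\|+\epsilon_n.\tag{A.2}
$$

### A.2 Proofs

**Proof of Theorem 3.1(i).** Fix a regular null sequence and $\delta>0$. Since $G$ is tight and symmetric, $-G_0$ lies in the support of $G$ almost surely. Hence $\Pr(\|G_0+G_1\|<\delta\mid G_0)>0$ almost surely, and

$$
\lim_{B_0\to\infty}\Pr\Big(\min_{1\le b\le B_0}\|G_0+G_b\|<\delta\Big)=1.
$$

Apply Lemma B.1 to the first subsample with $B_0$ fixed, and then let $B_0\to\infty$. With probability tending to one, some queried $b$ satisfies $\|X_0+X_b\|<\delta$. By (A.2), that $b$ has $\sqrt{n_1}\sup_\tau\mu(\hat\theta_b,\tau)\le2\delta+\epsilon_n$.

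Let $\theta^*$ be the first returned point with the smallest value of $\sup_\tau\mu$. Since $\delta$ is arbitrary and $n_2/n_1$ is bounded, $\sqrt{n_2}\sup_\tau\mu(\theta^*,\tau)\le\eta/2$ with probability tending to one. On that event, rejection implies

$$
\sup_\tau X_0(\theta^*,\tau)-\hat c(\theta^*)>\eta/2,
$$

where the processes now come from the second subsample.

The point $\theta^*$ is independent of that subsample. For fixed $\theta^*$ the left side is a 2-Lipschitz functional of $(X_0,\dots,X_J)$. At $(G_0,\dots,G_J)$ it is positive with probability at most $k/(J+1)\le\alpha$, by exchangeability. Condition on $\theta^*$ and apply (A.1). ∎

**Proof of Theorem 3.1(ii).** Let the null hold at $\theta_0$ and put $t:=Q(x)$. Define

$$
A:=\{y:\ \|y(\theta_0)\|\le t,\ \ \|y(\theta)\|\le\omega(\theta)+\Lambda'\ \text{for all }\theta\}.
$$

Assumption 3.2(ii) and Markov's inequality give

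$$
\Pr\Big(\sup_\theta\big|\,\|G(\theta)\|-\omega(\theta)\big|>\Lambda'\Big)\le\alpha/4.\tag{A.3}
$$

By (F2) and Assumption 3.2(i), $\Pr(G\in A)\ge e^{-x}(1-\alpha/4)\ge e^{-(x+1)}$.

Write $V_a:=G_0+\sum_{l=1}^pa_lG_l$. Since $p\ge128(x+1)/r^2$, Lemma B.2 applies. Outside an event of probability $5e^{-(x+1)}\le\alpha/4$, some $|a|\le r$ satisfies $V_a\in(1+r)A$. Replacing $a$ by the nearest point of $\mathcal A$ changes $V_a$ by at most $L^{-1}\sum_{l=1}^p\|G_l\|$. This exceeds one with probability at most $pH/L=\alpha/4$.

Now apply (A.3) to $G_0$ and $G_{p+1}$. With probability at least $1-\alpha$, there is an $a\in\mathcal A$ such that, for all $\theta$,

$$
\begin{aligned}
\|V_a(\theta_0)\|&\le(1+r)t+1, &\qquad \|V_a(\theta)\|&\le2\omega(\theta)+2\Lambda'+1,\\
\|G_0(\theta)\|&\le\omega(\theta)+\Lambda', &\qquad \omega(\theta)&\le\|G_{p+1}(\theta)\|+\Lambda'.
\end{aligned}\tag{A.4}
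$$

Let $\Psi$ be the largest amount by which a left side in (A.4) exceeds its right side, minimized over $a\in\mathcal A$. Its Lipschitz constant depends only on $p$. Hence (A.4) holds for $(X_0,\dots,X_{p+1})$, with $1/6$ added to each right side, with probability at least $1-\alpha$ in a Gaussian problem. Along a regular sequence, (A.1) gives probability at least $1-\alpha-o(1)$, even if $\theta_0$ varies with $n$.

On that event, (A.2) and $\epsilon_n\le1$ yield

$$
\begin{aligned}
T_n(\hat\theta_a)&\le\sqrt n\sup_\tau\mu(\hat\theta_a,\tau)+\|X_0(\hat\theta_a)\|\\
&\le(1+r)t+3\omega(\hat\theta_a)+3\Lambda'+7/2\\
&\le(1+r)t+3\|Y_{p+1}(\hat\theta_a)\|+6\Lambda'+4.
\end{aligned}
$$

Thus (3.1) fails at $a$, and the test accepts. ∎

**Proof of Theorem 3.2.** At the given $\theta$ and any $\lambda$ with $\chi_j(\lambda)=1$, all the moments (3.2) have nonpositive mean. This proves the first claim.

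Since $\chi_j\ge0$, the criterion of the $j$th masked problem is

$$
F_w(\theta)+\chi_j(\lambda)\,d(w),\qquad d(w):=\Big\|\sum_iw_iZ_i\Big\|_{\mathcal U}-\frac c{\sqrt n}\sum_iw_i.
$$

Give that problem the following solver. It computes the answer of the padded problem's solver, and returns that point if it is an $\epsilon_n$-minimizer of the masked criterion over $S$. Otherwise it returns any admissible point.

Run the test on the padded problem. Let $(w_b,S_b)$ be its queries and $(\hat\theta_b,\hat\lambda_b)$ the answers. These are independent of $Z_1,\dots,Z_n$. Let $E_j$ be the event that $d(w_b)\ge0$ and $\hat\lambda_b\notin\operatorname{supp}\chi_j$ for every $b$.

On $E_j$, the masked criterion for query $b$ is everywhere at least the padded criterion, and the two agree at $(\hat\theta_b,\hat\lambda_b)$. That point is therefore an admissible answer for the masked problem, and the reported arrays agree. Use the same random seed in both runs. By induction on $b$, the runs have the same queries, answers and decision on $E_j$. Hence $R\le R_j+\Pr(E_j^c)$.

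Each $\hat\lambda_b$ lies in at most one support. Averaging over $j$ gives

$$
R\le\frac1N\sum_jR_j+\frac BN+\Pr\big(d(w_b)<0\text{ for some }b\big).
$$

We bound the last probability in two ways. By the Cauchy–Schwarz inequality, $d(w)<0$ implies $\|\sum_iw_iZ_i\|_{\mathcal U}<c|w|$.

First, given the padded run, $\sum_iw_{bi}Z_i$ has the law of $|w_b|Z$. A union bound gives $B\Pr(\|Z\|_{\mathcal U}<c)$.

Second, take a $1/s$-net of the unit sphere of $\mathbb R^n$ with at most $(3s)^n$ points. Outside an event of probability $(3s)^n\Pr(\|Z\|_{\mathcal U}<c+1)$, we have $\|\sum_iw_iZ_i\|_{\mathcal U}\ge c+1$ at every net point. Outside an event of probability $nE\|Z\|_{\mathcal U}/s$, we have $\sum_i\|Z_i\|_{\mathcal U}\le s$. When both hold, $\|\sum_iw_iZ_i\|_{\mathcal U}\ge c$ on the whole sphere, so $d(w)\ge0$ for every $w$. ∎

**Proof of Theorem 3.3.** (i) Suppose $B_n\le B$ along the subsequence, and fix a positive $c>\limsup_n\sqrt n\Delta$. Take $\mathcal U=\mathcal U_K$ and any map from $\mathbb N$ onto it. Treat $c/\sqrt n$ as a degenerate coordinate of the observation, so that the function (3.2) does not depend on $n$.

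The added term ranges over a bounded set of linear combinations of $K+1$ fixed functions. Adding it preserves pointwise measurability, the entropy and envelope conditions, and uniform convergence of the kernels. Thus each masked problem is, for large $n$, a regular null sequence, and $\limsup_nR_j\le\alpha$. Along the subsequence, Theorem 3.2 gives

$$
\limsup R\le\alpha+B/N+B(2\Phi(c)-1)^K.
$$

The left side does not depend on $N$ or $K$. Let both tend to infinity.

(ii) Validity is Theorem 3.1(i). On the second subsample, every $\theta$ satisfies

$$
T_{n_2}(\theta)-\hat c(\theta)\ge\sqrt{n_2}\Delta-\|X_0\|-\max_{1\le j\le J}\|X_j\|.
$$

By Lemma B.1, the subtracted terms converge in law to a finite random variable whose distribution depends only on $G$ and $J$. ∎

**Proof of Theorem 3.4.** *Lower bound.* Put $c:=Q(C\kappa\ell)-1$, and suppose $c>0$, since otherwise there is nothing to prove. Start from the problem with one parameter value, one inequality and $m\equiv c/\sqrt n$. Pad it by $\mathcal V=\mathcal U$. The result is a low-noise problem with $\sqrt n\Delta=c$.

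The masked problems have $G(\lambda,u)=\chi_j(\lambda)u^\top Z$. They satisfy Assumption 3.2(i) because $\chi_j\le1$. They satisfy Assumption 3.2(ii) because $\|Z\|_{\mathcal U}$ has variance at most one. All these problems are Gaussian, and they form regular sequences as in the previous proof.

We claim that $\varrho\le1/4$ if $C$ is large. Note that $Q$ is nonincreasing, $\Pr(\|Z\|_{\mathcal U}<Q(x))\le e^{-x}$, and $\kappa\ge1$.

- If $\ell=\log(eB)$, then $C\kappa\ell\ge\log(4B)$. The first expression in $\varrho$ is at most $1/4$.
- If $\ell=n$, take $s=8nH$. Then $C\kappa\ell\ge n\log(3s)+\log8$. The second expression is at most $1/8+1/8$.

Take $N=8B$. By Theorem 3.2, any level-$\alpha$ test has power at most $\alpha+3/8<1-\alpha$ on the padded problem. For $n=\infty$ the same holds in the limit. Hence $c^*\ge c$.

*Upper bound.* Put $x:=r^2\ell/(C\kappa)$. Suppose first that $x\ge x_\alpha$. Then $\ell\ge C$, and the net test has

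$$
p\le257x/r^2=257\ell/(C\kappa).
$$

For large $C$ this gives $p+2\le\ell\le n$. It follows that $\log(3L)\le\kappa+\log(12/\alpha)$. Increasing $C$ if necessary, $p\log(3L)\le\ell-1\le\log B$. The net test therefore uses at most $B$ solves, and it is valid by Theorem 3.1(ii).

Since $T_n(\theta)\ge\sqrt n\Delta-\|X_0\|$, it rejects whenever

$$
\sqrt n\Delta>(1+r)Q(x)+6\Lambda'+4+\|X_0\|+3\|X_{p+1}\|.
$$

In a low-noise problem, $\Pr(\|G_0\|+3\|G_{p+1}\|\ge4/\alpha)\le\alpha$ by Markov's inequality. For $n=\infty$ this bound transfers by the portmanteau theorem. Hence

$$
c^*\le(1+r)Q(x)+6\Lambda'+4+4/\alpha\le(1+r)Q(x)+C\Lambda.
$$

Now suppose $x<x_\alpha$. Let $t_\alpha$ be the $1-\alpha$ quantile of $\|Z\|_{\mathcal U}$. Make one solve with weights $e_0$, and reject if $T_n(\hat\theta)>t_\alpha+2$. Under the null, $T_n(\hat\theta)\le\|X_0(\theta_0)\|+1$, so this test is valid by Assumption 3.2(i) and (A.1). Markov's inequality gives $c^*\le t_\alpha+2+1/\alpha$. By (F1), $t_\alpha-Q(x_\alpha)$ is bounded by a constant depending only on $\alpha$. Since $Q(x_\alpha)\le Q(x)$, the upper bound follows. ∎

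**Proof of Corollary 3.1.** (i) The stated class satisfies Assumption 3.2 with $\mathcal U_K$. It also contains the problems used in the lower bound for $\mathcal U_{\lfloor K/2\rfloor}$. Thus the upper bound of Theorem 3.4 applies with the first set, and the lower bound with the second.

For $\mathcal U_K$, the quantile solves $2(1-\Phi(Q(x)))=1-e^{-x/K}$. Therefore $x=K^{\beta+o(1)}$ implies

$$
Q(x)=(1+o(1))\sqrt{2(1-\beta)\log K},
$$

and the same holds for $\mathcal U_{\lfloor K/2\rfloor}$. Here $1\le\kappa=O(\log K)$. With $r=1/\log K$, both arguments of $Q$ in Theorem 3.4 are $K^{\beta+o(1)}$.

(ii) Now $\|Z\|_{\mathcal U}=|Z|$. By (F1), $Q(x)=(1+o(1))\sqrt D$ whenever $1/D\le x=o(D)$. If $\ell=o(D/\log D)$ and $r=1/\log D$, both arguments are eventually in this range.

For the second claim take $r=1$, so that the argument $x$ in the upper bound satisfies $x/D\to\infty$. For each $\delta>0$, comparing the density of $Z$ with the volume of a ball gives $\Pr(|Z|\le\delta\sqrt D)\ge e^{-C_\delta D}$. Hence $Q(x)=o(\sqrt D)$. ∎

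**Proof of Proposition 3.1.** Setting $\theta=0$ shows that each subsample statistic is at most $\sqrt{q_n}$ times the subsample mean of $X$. That variable has law $N(c\sqrt{q_n/n},1)$. By Hoeffding's inequality for U-statistics and $n/q_n\to\infty$, its empirical distribution function over subsamples converges pointwise in probability to $\Phi$. The critical value is therefore at most $z_{1-\alpha}+o_P(1)$.

The event $\{\max_k\bar Z_k\ge0\}$ has probability $1-\Phi(c)^K$ and is independent of $\bar X$. On it, $\inf_\theta T_n(\theta)=\sqrt n\bar X\sim N(c,1)$. This proves the first bound.

With studentization, the full-sample divisors converge uniformly to $\sqrt{1+\theta^2}$. The bound on the critical value is unchanged, since the standard deviation at $\theta=0$ is one. On the same event, and when $\bar X>0$, the statistic is at least $\sqrt n\bar X/(\sqrt2+o_P(1))$. This proves the second bound. For the last claim, let $K\to\infty$ and then $c\to\infty$. ∎

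**Proof of Proposition 3.2.** Under the null,

$$
A_n\le\sup_\tau X_0(\theta_0,\tau)-\sup_\tau X_1(\theta_0,\tau).
$$

Evaluate the right side at $(G_0,G_1)$. It is symmetric about zero, so zero is a median. Since variances are at most one, it is a $\sqrt2$-Lipschitz function of standard normal variables. By (F1), it exceeds $\sqrt2z$ with probability at most $1-\Phi(z)$ for every $z>0$. This proves the level in a Gaussian problem. Along a regular sequence, (A.1) bounds the limiting rejection probability by $1-\Phi(z_{1-\alpha}-\delta)$ for every small $\delta>0$, and hence by $\alpha$.

For power, $A_n\ge\sqrt n\Delta-\|X_0\|-\|X_1\|$. By (F1),

$$
\Pr\big(\|G_0\|+\|G_1\|\ge2E\|G\|+s\big)\le e^{-s^2/4}.
$$

The portmanteau theorem gives the limiting statement. ∎

## B Additional Results

The first lemma is standard.

**Lemma B.1.** *Along a regular sequence, $(X_0,\dots,X_J)$ converges weakly to $(G_0,\dots,G_J)$ for each fixed $J$. The same holds for a subsample whose size tends to infinity.*

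**Proof.** We have $X_l=\sum_ie_{li}(m(W_i,\cdot,\cdot)-\mu)$ with $|e_{li}|\le\sqrt{2/n}$. The envelope condition implies the Lindeberg condition. Together with orthonormality and convergence of the kernels, this gives the finite-dimensional limits.

The standard deviation semimetric of $G$ is the uniform limit of those under $P_n$, and it is totally bounded by the entropy condition. Centering and multiplying by bounded coefficients preserve the uniform entropy bound. Theorem 2.11.1 of van der Vaart and Wellner (1996) now gives asymptotic equicontinuity of each $X_l$. ∎

The second lemma shows that the number of independent copies needed to move $G_0$ into a slightly enlarged box is governed by the logarithm of the box's probability.

**Lemma B.2.** *Let $G$ be a tight centered Gaussian element of $\ell^\infty(\mathcal I)$, and let $A=\{y:|y(i)|\le b(i)\text{ for all }i\in\mathcal I\}$ with $b:\mathcal I\to(0,\infty)$. Suppose $\Pr(G\in A)\ge e^{-x}$ with $x\ge1$. Let $r\in(0,1]$ and $p\ge128x/r^2$. With probability at least $1-5e^{-x}$, there is an $a\in\mathbb R^p$ with $|a|\le r$ and*

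$$
G_0+\sum_{l=1}^pa_lG_l\in(1+r)A.
$$

**Proof.** Suppose first that $\mathcal I$ is finite and $G\not\equiv0$. Write $G$ as an injective linear image of $g\sim N(0,I_d)$, and replace $A$ by its preimage. This set is compact, convex and symmetric. Let $h_A$ be its support function. Let $g_0,\dots,g_p$ correspond to $G_0,\dots,G_p$, and let $\Gamma$ have columns $g_1,\dots,g_p$. Write $\mathbb B^d$ for the unit ball and put $\rho:=\sqrt{8x}$, so that $\sqrt p\ge4\rho/r$.

*Step 1: $g_0$ is close to $A$.* Since $\Phi^{-1}(e^{-x})\ge-\sqrt{2x}$, (F1) gives

$$
\Pr(\operatorname{dist}(g,A)>\rho)\le1-\Phi(\sqrt{2x})\le e^{-x}.\tag{B.1}
$$

*Step 2: $\Gamma\mathbb B^p+A$ contains a large ball.* For every unit vector $v$,

$$
g^\top v+h_A(v)\ge-\operatorname{dist}(-g,A).
$$

Also $E|g'|\ge\sqrt p-1$ and $1+\sqrt{2x}\le\rho$, so (F1) gives $\Pr(|g'|\le\sqrt p-\rho)\le e^{-x}$. Combining this with (B.1),

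$$
\Pr\Big(|g'|+\min_{|v|=1}\{g^\top v+h_A(v)\}\le\sqrt p-2\rho\Big)\le2e^{-x}.
$$

We have $\sqrt p-2\rho\ge\sqrt p/2\ge\rho/r$. By (F3), with probability at least $1-4e^{-x}$,

$$
|\Gamma^\top v|+h_A(v)\ge\rho/r\quad\text{for all unit }v.
$$

The left side is the support function of $\Gamma\mathbb B^p+A$. Hence $\rho\,\mathbb B^d\subset r\Gamma\mathbb B^p+rA$.

*Step 3: conclusion.* With probability at least $1-5e^{-x}$, both steps apply, and

$$
g_0\in A+\rho\,\mathbb B^d\subset(1+r)A+r\Gamma\mathbb B^p.
$$

This proves the lemma for finite $\mathcal I$, the case $G\equiv0$ being trivial.

For general $\mathcal I$, tightness places $G$ in a separable closed subspace. By the Lindelöf property, countably many of the constraints defining $A$ determine its intersection with that subspace. Let $A_k$ impose the first $k$ of them. The finite case applies to each $A_k\supset A$, and the resulting events decrease in $k$. Their intersection thus has probability at least $1-5e^{-x}$. On it, the sets of suitable $a$ are nonempty, compact and nested, so they have a common point. ∎
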